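# The optimal permeability dependence of decoupled Stokes–Darcy preconditioners with MAC scheme

Claude

*Autonomous unpublished manuscript*

### Lower bound and matching construction

**Abstract.** Coupled Stokes–Darcy systems are often solved by GMRES with a block preconditioner that omits the interface coupling. The iteration count then grows as the permeability $k$ decreases. We determine how far the choice of the subdomain solvers can reduce this growth. We consider the MAC scheme for a two-dimensional isotropic problem with the Beavers–Joseph–Saffman condition, and all block diagonal, block triangular and constraint preconditioners whose blocks are spectrally equivalent to the exact ones. The friction coefficient is held fixed, and $k$ enters the preconditioner only as the factor of its Darcy block. If the grid width is small and lies between two fixed powers of $k$, every such preconditioner needs at least $\exp(c\sqrt{\log(1/k)})$ steps for the worst right-hand side, for all $k$ outside a set of small measure. This is sharp up to the constant in the exponent: an arbitrarily small change of the Darcy solver on the interface attains this rate. In the same range, exact subdomain solves need a power of $1/k$ steps. The exceptional set cannot be removed, because solvers tuned to a single $k$ can terminate in $O(\log(1/k))$ steps.

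**Keywords** Stokes–Darcy problem, MAC scheme, GMRES, inexact preconditioner, lower bound

## 1 Introduction

Filters, fuel cells and river beds all involve a fluid that moves partly in an open region and partly through a porous material. Slow flows of this kind are modelled by the Stokes equations and Darcy's law. The two models are joined by mass conservation, a normal force balance and a slip condition, for which we take the Beavers–Joseph–Saffman law [14].

A convenient way to precondition the discrete system is to drop the coupling blocks and reuse existing subdomain solvers. For finite elements, preconditioners of this kind were studied in [4, 6], with spectral and field-of-values bounds in [1]. Strohbeck and Rybak [17] developed block diagonal, block triangular and constraint versions for the MAC scheme. They analysed the spectra of the exact variants and computed with inexact ones. Their iteration counts are stable under grid refinement, but depend on the permeability $k$. For $h=1/64$, their inexact constraint preconditioner takes 19 steps at $k=10^{-2}$ and 105 steps at $k=10^{-5}$.

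The same deterioration is reported in [3], where it is removed by adding a fractional interface operator to the Darcy block. Other preconditioners that modify the blocks or retain the coupling are given in [2, 5, 10, 11]. These approaches leave the class of [17]. Inside this class, the inexact solvers can still be chosen freely. The spread of the spectrum does not decide what this freedom can achieve, since GMRES benefits from clusters.

Lower bounds for Krylov methods are available for prescribed spectral sets through potential theory [8], for unions of well-separated intervals [12], and for worst-case matrices with a given condition number [7]. Here the matrix is fixed, and the preconditioner is chosen to make the spectrum favourable. To our knowledge, no lower bound covering all choices of subdomain solvers was known. Nor was a choice known whose iteration count grows more slowly than every power of $1/k$.

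In this work, we show that the optimal number of GMRES steps per digit of accuracy is

$$\exp\Big(\Theta\big(\sqrt{\log(1/k)}\big)\Big).$$

The setting is the isotropic model problem of [17], with exact arithmetic, the worst right-hand side and a bounded slip coefficient. The grid width $h$ is small and lies between two fixed powers of $k$. The lower bound (Theorem 1) holds for arbitrary spectrally equivalent solvers that are kept fixed while $k$ varies at a fixed friction coefficient. It excludes only a set of permeabilities of small measure. The upper bound (Theorem 2) is reached from any given solvers by rounding the singular values of the preconditioned coupling block.

For the lower bound, we deform the given preconditioner into the exact one and follow a capacity-type quantity of the spectrum. This is a quantitative use of the subharmonicity principle of Yamaguchi and Słodkowski, see [16]. We then relate the deformation to a change of $k$, by an argument familiar from holomorphic motions [13]. The polynomial in the upper bound uses the multiscale idea of [12], and we borrow a modified inner product from hypocoercivity theory [18].

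Section 2 contains the model and its discretisation, and section 3 defines the preconditioners. Both bounds are proved in section 4. Section 5 gives two examples that delimit the results, and section 6 concludes.

## 2 Model formulation

### 2.1 Mathematical model

Let $\Omega_{\rm ff}=(0,1)^2$, $\Omega_{\rm pm}=(0,1)\times(-1,0)$ and $\Sigma=(0,1)\times\{0\}$. The viscosity is scaled to one. The velocity $\mathbf v=(u,v)$, the free-flow pressure $q$ and the porous-medium pressure $z$ satisfy

$$-\nabla\cdot(\nabla\mathbf v+\nabla\mathbf v^\top)+\nabla q=\mathbf f_{\rm ff},\quad \nabla\cdot\mathbf v=0\quad\text{in }\Omega_{\rm ff},\qquad -k\Delta z=f_{\rm pm}\quad\text{in }\Omega_{\rm pm},$$

with Dirichlet data on the external boundary. On $\Sigma$ we impose

$$v=-k\,\partial_yz,\qquad q-2\partial_yv=z,\qquad \beta u=\partial_yu+\partial_xv .$$

Here $\beta=\alpha/\sqrt k\ge0$ is the friction coefficient and $\alpha$ is the slip coefficient. We treat $\beta$ and $k$ as the independent parameters.

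### 2.2 Discretisation

We use the MAC scheme of [17] with $h=1/N$, $N\ge2$, and eliminate the Dirichlet unknowns. Besides the usual staggered unknowns, there are values of $u$ at the vertices on $\Sigma$, and values of $v$ and $z$ at the face midpoints on $\Sigma$.

For grid functions, $\partial_x$ and $\partial_y$ denote difference quotients of neighbouring values, whose distance is $h$ or, at the boundary of a subdomain, possibly $h/2$. Thus $\partial_xu,\partial_yv$ live at cell centres, $\partial_yu,\partial_xv$ at vertices, and $\partial_xz,\partial_yz$ at face midpoints. In the norm $\|\cdot\|_h$, a point is weighted by the area of that part of the $h\times h$ square centred at it which lies in the subdomain. The system matrix is

$$\mathcal A_{\rm BJS}=\begin{pmatrix}A&B^\top&C^\top\\ B&0&0\\ C&0&-kD\end{pmatrix},\tag{1}$$

where $A$ and $D$ are symmetric positive definite and

$$\mathbf v^\top A\mathbf v=2\|\partial_xu\|_h^2+2\|\partial_yv\|_h^2+\|\partial_yu+\partial_xv\|_h^2+\beta h\sum_\Sigma u^2,$$

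$$B\mathbf v=-h^2(\partial_xu+\partial_yv),\qquad z^\top C\mathbf v=-h\sum_\Sigma zv,\qquad z^\top Dz=\|\partial_xz\|_h^2+\|\partial_yz\|_h^2 .$$

The dimension of (1) is $d\le5N^2$. We write $S_B=BA^{-1}B^\top$, and $G=\operatorname{diag}(A_{11},A_{22})$ for the block diagonal part of $A$ with respect to $(u,v)$.

## 3 Preconditioners

### 3.1 Exact and inexact preconditioners

Fix $h$ and $\beta$. A triple of real symmetric matrices $(\hat A,\hat S,\hat D)$ is *$\kappa$-admissible* if

$$\kappa^{-1}A\preceq\hat A\preceq\kappa A,\qquad \kappa^{-1}S_B\preceq\hat S\preceq\kappa S_B,\qquad \kappa^{-1}D\preceq\hat D\preceq\kappa D .$$

For every $k$, it defines preconditioners of three types:

$$\hat{\mathcal P}_{\rm diag}=\begin{pmatrix}\hat A&0&0\\0&-\hat S&0\\0&0&-k\hat D\end{pmatrix},\quad
\hat{\mathcal P}_{\rm tri}=\begin{pmatrix}\hat A&B^\top&0\\0&-\hat S&0\\0&0&-k\hat D\end{pmatrix},\quad
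\hat{\mathcal P}_{\rm con}=\begin{pmatrix}\hat A&B^\top&0\\B&0&0\\0&0&-k\hat D\end{pmatrix}.\tag{2}$$

By Lemma 1 below, this class contains the three exact preconditioners of [17] and permits their choice $\hat S=h^2I/2$. We impose no condition on cost or sparsity. The dependence on $k$ in (2) arises whenever the Stokes solver is built from the Stokes blocks, and the Darcy solver is built from $kD$ and scales with it.

Let $n(\varepsilon)$ be the least $n$ such that, for every real right-hand side $\mathbf b$, $n$ steps of unrestarted right-preconditioned GMRES with zero initial guess give $\|\mathbf r_n\|_2\le\varepsilon\|\mathbf b\|_2$. Restarting cannot improve on full GMRES, so

$$n(\varepsilon^j)\le j\,n(\varepsilon),\qquad j\in\mathbb N.\tag{3}$$

### 3.2 Rounded preconditioners

Let an admissible triple and $0<\delta\le1$ be given, and put $\varrho=\sqrt{1+\delta}$. For the diagonal and triangular types, let $\hat C=\hat D^{-1/2}C\hat A^{-1/2}$. For the constraint type, multiply this matrix from the right by the orthogonal projector onto $\ker(B\hat A^{-1/2})$.

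Take a singular value decomposition $\hat C=\sum_j\hat\gamma_jz_j\mathbf v_j^\top$ with $\hat\gamma_j>0$. Let $\tilde\gamma_j$ be the largest integer power of $\varrho$ not exceeding $\hat\gamma_j$. The *rounded preconditioner* is (2) with $\hat D$ replaced by $\hat D+Y$, where

$$Y=\hat D^{1/2}\sum_j\Big(\frac{\hat\gamma_j^2}{\tilde\gamma_j^2}-1\Big)z_jz_j^\top\,\hat D^{1/2}.\tag{4}$$

This replaces each $\hat\gamma_j$ by $\tilde\gamma_j$. The matrix $Y$ does not depend on $k$, and $0\preceq Y\preceq\delta\hat D$. Since $\hat D^{1/2}z_j\in\operatorname{range}C$, it is supported on the $N$ interface unknowns. After a set-up phase, the Woodbury formula applies $(\hat D+Y)^{-1}$ with two solves with $\hat D$ and $O(N^2)$ further operations.

For the diagonal and triangular types with $\hat A=G$ and $\hat D=D$, the construction is explicit. The sine transform in $x$ splits $A_{22}$ and $D$ into $N$ tridiagonal systems each. Let $\pi_j^v$ and $\pi_j^z$ be their last pivots, with the interface unknown ordered last. Then $\hat\gamma_j=h(\pi_j^v\pi_j^z)^{-1/2}$, and (4) multiplies each $\pi_j^z$ by a factor in $[1,1+\delta)$.

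## 4 Spectral analysis

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^*Hx$. The positive constants $c$ and $K$ may change from line to line. They depend at most on $\kappa$, $\delta$ and the exponent $\nu$ introduced below, and never on $h$, $k$ or $\beta$.

We use the inf-sup stability of the MAC scheme [9, 15] in the following form. *If the entries of $g\in\mathbb R^{N^2}$ sum to zero, there is a grid velocity $\mathbf v$, vanishing on all of $\partial\Omega_{\rm ff}$, such that*

$$B\mathbf v=g,\qquad\|\mathbf v\|_G\le Kh^{-1}\|g\|.\tag{5}$$

We begin with two supplementary lemmas.

**Lemma 1.** *The following estimates hold.*

*(i) $cG\preceq A\preceq2G$.*

*(ii) $ch^2I\preceq S_B\preceq h^2I$.*

*(iii) On every horizontal line of unknowns, $h\sum|\mathbf v|^2\le K\|\mathbf v\|_A^2$ and $h\sum|z|^2\le K\|z\|_D^2$. In particular, $|z^\top C\mathbf v|\le K\|z\|_D\|\mathbf v\|_A$.*

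*Proof.* (i) We have $\|\mathbf v\|_A^2=\|\mathbf v\|_G^2+2(\partial_yu,\partial_xv)_h$, which gives $A\preceq2G$. Summation by parts yields

$$(\partial_yu,\partial_xv)_h=(\partial_xu,\partial_yv)_h-h\sum_\Sigma u\,\partial_xv .$$

Extend $\mathbf v$ by zero in $x$, which does not increase the norms of its difference quotients, and take the Fourier transform in $x$. The symbol of $\partial_x$ has modulus $\omega\le2/h$. Telescoping in $y$ gives, with discrete $L^2$ norms in $y$,

$$\omega|\hat v(0)|^2\le2\omega\|\hat v\|_h\|\partial_y\hat v\|_h,\qquad \omega|\hat u(0)|^2\le K\omega\big(\|\hat u\|_h\|\partial_y\hat u\|_h+h\|\partial_y\hat u\|_h^2\big).$$

By Cauchy–Schwarz and Parseval, the interface sum has modulus at most $K\|\mathbf v\|_G^{3/2}\|\partial_yv\|_h^{1/2}$. Hence $\|\mathbf v\|_G^2\le2\|\mathbf v\|_A^2+K\|\mathbf v\|_G^{3/2}\|\mathbf v\|_A^{1/2}$, and Young's inequality proves (i).

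(ii) The upper bound follows from $\|\partial_xu+\partial_yv\|_h\le\|\mathbf v\|_A$. Let $\mathbf v_*$ sample $(0,(1-y)\sin\pi x)$, scaled so that $\mathbf 1^\top B\mathbf v_*=1$. Then $\|\mathbf v_*\|_A\le K$. For any $g$, apply (5) to $g-(\mathbf 1^\top g)B\mathbf v_*$ and add $(\mathbf 1^\top g)\mathbf v_*$. This solves $B\mathbf v=g$ with $\|\mathbf v\|_A\le Kh^{-1}\|g\|$, which is the lower bound.

(iii) Sum the vertical differences starting from the Dirichlet boundary, and use (i). ∎

Put $s=k^{-1/2}$ and $\mathcal T=\operatorname{diag}(\hat A,\hat S,k\hat D)^{1/2}$. We multiply (1) and (2) on both sides by $\mathcal T^{-1}$ and keep the names of the blocks. In these *normalised variables*, the preconditioner $\mathcal P$ is (2) with $\hat A$, $\hat S$ and $k\hat D$ replaced by identity matrices. The system matrix becomes

$$\mathcal A(s)=\overline{\mathcal A}+s\,\mathcal C,\qquad
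\overline{\mathcal A}=\begin{pmatrix}A&B^\top&0\\B&0&0\\0&0&-D\end{pmatrix},\qquad
\mathcal C=\begin{pmatrix}0&0&C^\top\\0&0&0\\C&0&0\end{pmatrix}.$$

The matrices $\mathcal P$, $\overline{\mathcal A}$ and $\mathcal C$ do not depend on $s$. Admissibility and Lemma 1 give

$$cI\preceq A,\ D,\ BB^\top\preceq KI,\qquad\|C\|\le K .$$

With $\mathcal M(s)=\mathcal P^{-1}\mathcal A(s)$, the preconditioned matrix is

$$\mathcal A_{\rm BJS}\hat{\mathcal P}^{-1}=(\mathcal T\mathcal P)\,\mathcal M(s)\,(\mathcal T\mathcal P)^{-1}.\tag{6}$$

Let $P$ be the orthogonal projector onto $\ker B$. By (5), there are an orthogonal projector $\Pi$ of corank one on the free-flow pressures and a matrix $R=R\Pi$ with

$$BR=\Pi,\qquad CR=0,\qquad\|R\|\le K.\tag{7}$$

Finally, let $\gamma_j$ be the positive singular values of the form $z^\top C\mathbf v$, restricted to $\mathbf v\in\ker B$, with respect to $\|\cdot\|_D$ and $\|\cdot\|_A$. They do not depend on the normalisation.

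**Lemma 2.** *The eigenvalues of $\overline{\mathcal A}^{-1}\mathcal A(s)$ are $1$ and $1\pm is\gamma_j$. For every $\xi$ with $K\le\xi\le h^{-1/2}$, there is a $j$ such that $|\sqrt2\,\xi\gamma_j-1|\le K\xi^{-1/2}$.*

*Proof.* Eliminating $(\mathbf v,q)$ shows that the non-zero eigenvalues $\zeta$ of $\overline{\mathcal A}^{-1}\mathcal C$ are given by $\zeta^2=-\gamma_j^2$.

For the second claim, we work in the original variables. Put $\gamma=1/(\sqrt2\,\xi)$ and

$$\psi=\frac i\xi(1+\xi y)e^{i\xi x-\xi y},\qquad q=2\xi e^{i\xi x-\xi y},\qquad z=-\sqrt2\,e^{i\xi x+\xi y}.$$

The velocity $(\psi_y,-\psi_x)$ and the pressure $q$ solve the homogeneous Stokes equations, and $z$ is harmonic. On $y=0$ we have

$$u=u_y+v_x=v_y=0,\qquad q=-z/\gamma,\qquad z_y=-v/\gamma .$$

Multiply $\psi$, $q$ and $z$ by a fixed smooth cut-off $\chi_1(x)\chi_2(y)\not\equiv0$ with compact support in $(0,1)\times(-1,1)$, where $\chi_2=1$ near $0$. Sample the two pressures on the grid. Let $\mathbf v$ be the discrete curl of the vertex values of the stream function, with $u=0$ on $\Sigma$. Then $B\mathbf v=0$, the friction term vanishes, and $\|z\|_D^2\ge c\xi$.

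Consider the residuals

$$A\mathbf v+B^\top q-\gamma^{-1}C^\top z,\qquad Dz-\gamma^{-1}C\mathbf v .$$

In rows within distance $h$ of $\Sigma$, Taylor expansion bounds their entries by $Kh(1+h\xi^2)$. In all other rows the bound is $Kh^2(\xi+h^2\xi^4)e^{-\xi|y|/2}$. In both bounds, the first term comes from the cut-off and the second from truncation. Since $h\xi^2\le1$, summation over the horizontal lines and Lemma 1(iii) bound the residuals by $K$ in the norms dual to $\|\cdot\|_A$ and $\|\cdot\|_D$.

On pairs $(\mathbf v,z)$ with $B\mathbf v=0$ and squared norm $\|\mathbf v\|_A^2+\|z\|_D^2$, the form $2\operatorname{Re}z^*C\mathbf v$ defines a self-adjoint operator. Its non-zero eigenvalues are $\pm\gamma_j$. Our pair is an approximate eigenvector for $\gamma$ with relative residual at most $K\gamma\xi^{-1/2}$, which proves the claim. ∎

### 4.1 Lower bound

In this subsection we fix $\nu\ge1$ and assume

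$$h^{-1/\nu}\le s\le h^{-\nu},\qquad h\le h_0,\tag{8}$$

where $h_0=h_0(\kappa,\nu)$ is sufficiently small. Thus $s$ is large and $d\le s^K$. We put

$$W=\sqrt{\log s},\qquad\Lambda=s^{1/\nu}\le\min\{s,N\},\qquad m=2\lceil\Lambda^{1/10}\rceil .$$

The aim is Lemma 5. It says that, over a polynomial range of moduli, the spectrum of $\mathcal M(s)$ cannot be too tightly clustered in any annulus of logarithmic width $KW$. We first connect $\mathcal P$ with the exact decoupled matrix by

$$\mathcal P_\theta=(1-\theta)\mathcal P+\theta\overline{\mathcal A},\qquad\mathcal M_\theta=\mathcal P_\theta^{-1}\mathcal A(s).$$

For $a>0$, let $b_a(w)=(w-a)/(w+a)$.

**Lemma 3.** *There are $\eta\in(0,1)$ and $\zeta_0>0$, depending only on $\kappa$, with the following properties. On $U=\{\theta\in\mathbb C:\operatorname{dist}(\theta,[0,1])<\eta\}$ we have $\|\mathcal P_\theta^{-1}\|\le K$. Let $w_1,\dots,w_d$ be the eigenvalues of*

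$$\mathcal N_\theta=\zeta_0^2I-(\mathcal M_\theta-I)^2 .$$

*For every $a>0$, there is a holomorphic function $F_a$ on $U$ that vanishes exactly where $-a$ is an eigenvalue of $\mathcal N_\theta$, and*

$$|F_a(1)|\ge s^{-K},\qquad|F_a(\theta)|\prod_{l=1}^d\max\{1,|b_a(w_l)|\}\le s^K\quad\text{if }F_a(\theta)\ne0.\tag{9}$$

*Proof.* By (7), the matrix $\tilde P=I-RB-B^\top(BB^\top)^{-1}(I-\Pi)B$ is a projector onto $\ker B$ with norm at most $K$. The matrix $C_0=C\tilde P$ differs from $C$ by rank at most one. Since $C_0=C_0P\tilde P$,

$$\|C_0^\top z\|\le K\|PC_0^\top z\|.\tag{10}$$

Let $\mathcal C_0$ and $\mathcal N^0_\theta$ be defined with $C_0$ in place of $C$.

Put $A_\theta=(1-\theta)I+\theta A$ and $D_\theta=(1-\theta)I+\theta D$. The Stokes block of $\mathcal P_\theta$ is

$$\begin{pmatrix}A_\theta&\tau_1B^\top\\ \tau_2B&-\tau_3I\end{pmatrix},$$

where $(\tau_1,\tau_2,\tau_3)$ equals $(\theta,\theta,1-\theta)$, $(1,\theta,1-\theta)$ or $(1,1,0)$ for the three types. For $\theta\in[0,1]$ and $\tau=\tau_1\tau_2$, we have $\tau+\tau_3\ge3/4$. Hence this block has a uniformly bounded inverse. The velocity block of the inverse satisfies

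$$\begin{aligned}Z_\theta&=A_\theta^{-1}-\tau A_\theta^{-1}B^\top(\tau_3I+\tau BA_\theta^{-1}B^\top)^{-1}BA_\theta^{-1}\\&\succeq A_\theta^{-1}-A_\theta^{-1}B^\top(BA_\theta^{-1}B^\top)^{-1}BA_\theta^{-1}\succeq cP .\end{aligned}$$

By (10) and a Neumann series, we can choose $\eta$ so that the following holds within distance $2\eta$ of $[0,1]$:

$$\|\mathcal P_\theta^{-1}\|\le K,\qquad|z^*D_\theta z|\ge c\|z\|^2,$$

and both $z^*D_\theta z$ and $z^*C_0Z_\theta C_0^\top z$ lie in the closed sector $|\arg|\le\pi/8$.

Let $\zeta_0=2/\eta$, $\theta\in U$ and $\operatorname{Re}\zeta^2>\zeta_0^2$. Then

$$(1+\zeta)\mathcal P_\theta-\overline{\mathcal A}=\zeta\mathcal P_{\theta'},\qquad\theta'=\theta-(1-\theta)/\zeta,$$

and $\theta'$ is within $2\eta$ of $[0,1]$. The Schur complement of $\zeta\mathcal P_{\theta'}-s\mathcal C_0$ on the Darcy unknowns is

$$-\zeta^{-1}\big(\zeta^2D_{\theta'}+s^2C_0Z_{\theta'}C_0^\top\big).$$

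The quadratic forms of the two summands enclose an angle of at most $3\pi/4$. Their sum therefore has modulus at least $c|\zeta|^2\|z\|^2$, and $\|(\zeta\mathcal P_{\theta'}-s\mathcal C_0)^{-1}\|\le Ks^2$. As $\mathcal C-\mathcal C_0$ has rank at most two, the quotient

$$f(\zeta,\theta)=\frac{\det(\zeta\mathcal P_{\theta'}-s\mathcal C)}{\det(\zeta\mathcal P_{\theta'}-s\mathcal C_0)}$$

satisfies $|f|\le s^K$. For $\theta=1$ we have $\theta'=1$ and $Z_1\succeq0$. The same argument then applies with $C$ and $C_0$ exchanged, so $|f(\zeta,1)|\ge s^{-K}$.

With $w=\zeta_0^2-\zeta^2$, the function

$$F(w,\theta)=f(\zeta,\theta)f(-\zeta,\theta)=\frac{\det(wI-\mathcal N_\theta)}{\det(wI-\mathcal N_\theta^0)}$$

is holomorphic and bounded by $s^K$ for $\operatorname{Re}w<0$, $\theta\in U$. Its zeros in $w$ are the eigenvalues $w_l$ in this half-plane. The map $1/b_a$ takes the half-plane onto the unit disc and $-a$ to $0$, while $|b_a|\le1$ for $\operatorname{Re}w\ge0$. Jensen's inequality now gives (9) for $F_a(\theta)=F(-a,\theta)$. ∎

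From now on, let

$$s\Lambda^{-2/5}\le\sigma\le s\Lambda^{-3/10}.\tag{11}$$

**Lemma 4.** *Let $K_1\ge1$ be fixed. There are a $\theta\in U$ with $|\theta|\le s^{-K_1}$ and eigenvalues $\lambda_1,\dots,\lambda_{m/2}$ of $\mathcal M_\theta$ such that*

$$\big|\log|\lambda_l/\sigma|\big|\le KW,\qquad\prod_{j<l}\frac{|\lambda_j-\lambda_l|}{\sigma}\ge e^{-Km^2W}.\tag{12}$$

*Here $K$ and $h_0$ may also depend on $K_1$.*

*Proof.* *Step 1: a determinant.* Let $t_i=\sigma^2e^{2iW/m}$ for $1\le i\le m$. We apply Lemma 2 with $\xi=s/\sqrt{2t_i}\in[\Lambda^{1/4},h^{-1/2}]$. It gives eigenvalues $a_i=t_i(1+O(\Lambda^{-1/8}))$ of $\mathcal N_1$. Since $\Lambda^{-1/8}=o(W/m)$,

$$\sigma^2\le a_1,\qquad a_{i+1}\ge e^{W/m}a_i,\qquad a_m\le\sigma^2e^{3W}.$$

Put $a_-=\sigma^2e^{-W}$, $a_+=\sigma^2e^{4W}$, and

$$\chi(w)=\frac{w}{w+a_-}\cdot\frac{a_+}{w+a_+},\qquad g_i(w)=\chi(w)^m\prod_{j<i}b_{a_j}(w),\quad1\le i\le m .$$

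Let $\mathcal L$ be the list consisting of $a_1,\dots,a_m$ and $m$ copies each of $a_-$ and $a_+$. Put $\omega(w)=\prod_{a\in\mathcal L}\max\{1,|b_a(w)|\}$. The two factors of $\chi$ equal $(1+b_{a_-})/2$ and $(1-b_{a_+})/2$, so

$$|g_i|/\omega\le\min\{1,|\chi|^m\}.\tag{13}$$

By the Cauchy–Binet formula,

$$\Delta(\theta):=\det\big[\operatorname{tr}(g_ig_j)(\mathcal N_\theta)\big]_{i,j=1}^m=\sum_{|\mathcal I|=m}\Big(\det[g_i(w_l)]_{i\le m,\,l\in\mathcal I}\Big)^2 .$$

The function $\Phi=\Delta\prod_{a\in\mathcal L}F_a^2$ is holomorphic off the discrete zero set of the $F_a$. There, (9), (13) and $d,m\le s^K$ give

$$|\Phi(\theta)|\le s^{Km}\max_{\mathcal I}\big|\det[g_i(w_l)/\omega(w_l)]_{i\le m,\,l\in\mathcal I}\big|^2\le s^{Km}(m!)^2\le e^{m^2/W}.\tag{14}$$

Thus $\Phi$ extends holomorphically to $U$.

*Step 2: from $\theta=1$ to small $\theta$.* At $\theta=1$ all $w_l$ are real, so all terms of $\Delta$ are non-negative. The matrix belonging to $a_1,\dots,a_m$ is triangular. Because $\int_0^\infty\log\coth t\,dt<\infty$, its diagonal entries satisfy

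$$g_i(a_i)\ge(1+e^{-W})^{-2m}\prod_{l\ge1}\tanh\frac{lW}{2m}\ge e^{-Km/W}.$$

With (9), we obtain $|\Phi(1)|\ge e^{-Km^2/W}$.

Let $\varphi$ map the unit disc conformally onto $U$, with $\varphi(0)=0$. Then $|\varphi(t)|\le2|t|$, and $r_1=|\varphi^{-1}(1)|\in(0,1)$ depends only on $\kappa$. The function

$$\mu(r)=\log\max_{|t|=r}|\Phi(\varphi(t))|-m^2/W$$

is non-positive and convex in $\log r$. For $r=s^{-K_1}/2$, this gives

$$\mu(r)\ge\frac{\log r}{\log r_1}\,\mu(r_1)\ge-KW^2\cdot\frac{m^2}{W}.$$

By (14), there are a $\theta$ with $|\theta|\le s^{-K_1}$, not a zero of any $F_a$ with $a\in\mathcal L$, and an index set $\mathcal I$ with

$$\big|\det[g_i(w_l)/\omega(w_l)]_{i\le m,\,l\in\mathcal I}\big|\ge e^{-Km^2W}.\tag{15}$$

*Step 3: localisation.* Let $K_2\ge10$. If $|\log|w/\sigma^2||\ge K_2W$, then $|\chi(w)|\le e^{-K_2W/2}$. If $m/2$ of the columns in (15) belonged to such points, (13) would bound the determinant by $m!\,e^{-K_2Wm^2/4}$. This contradicts (15) once $K_2$ is a sufficiently large constant.

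We can thus select $m/2$ columns with $|\log|w_l/\sigma^2||<K_2W$. By Laplace expansion and (13), some minor of order $m/2$ in these columns has modulus at least $e^{-Km^2W}$.

Now measure $w$ and all $a\in\mathcal L$ in units of $\sigma^2$. Then $g_i=\pi_i/\prod_{a\in\mathcal L}(w+a)$, where the polynomials $\pi_i$ are bounded by $e^{KmW}$ on $|w|\le2e^{K_2W}$. Moreover,

$$\omega(w)\prod_{a\in\mathcal L}|w+a|=\prod_{a\in\mathcal L}\max\{|w+a|,|w-a|\}\ge\prod_{a\in\mathcal L}a\ge e^{-3mW}.$$

A minor of $[\pi_i(w_l)]$ equals the Vandermonde determinant of its points times a determinant of divided differences. By Cauchy's formula, these divided differences are bounded by $e^{KmW}$. Returning to the original units, we conclude that the selected points satisfy

$$\prod_{j<l}|w_j-w_l|/\sigma^2\ge e^{-Km^2W}.$$

Write $w_l=\zeta_0^2-(\lambda_l-1)^2$ with eigenvalues $\lambda_l$ of $\mathcal M_\theta$. Since $\sigma\ge s^{3/5}$, the first part of (12) holds. The second follows from $|w_j-w_l|\le\sigma e^{KW}|\lambda_j-\lambda_l|$. ∎

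It remains to pass from small $\theta$ to $\theta=0$. This is where we use that $\mathcal P$ is the same for all $s$.

**Lemma 5.** *There are a constant $Q=Q(\kappa,\nu)\ge2$ and a set $\mathcal E\subset\mathbb R$ of Lebesgue measure at most $h^\nu$ with the following property. Let $s\notin\mathcal E$ satisfy (8), and let $\sigma$ satisfy (11). For every monic polynomial $\pi$ of degree $e\le m/8$, the matrix $\mathcal M(s)$ has an eigenvalue $\lambda$ with*

$$\big|\log|\lambda/\sigma|\big|\le QW,\qquad|\pi(\lambda)|\ge(\sigma e^{-QW})^{\deg\pi}.$$

*Proof.* The polynomial $\det(\lambda I-\mathcal M(s))$ is monic in $\lambda$. Consider its square-free part in $\mathbb C[s,\lambda]$. The discriminant of this part with respect to $\lambda$ is a non-zero polynomial in $s$. Its degree is at most $d^2$, because the eigenvalues are $O(|s|)$.

Let $\mathcal E$ consist of the real points within distance $r=h^\nu/(2d^2)$ of a zero of the discriminant. Its measure is at most $h^\nu$, and $r\ge s^{-K}$ under (8). Let $s\notin\mathcal E$. On the complex disc $|s'-s|<r$, the distinct eigenvalues of $\mathcal M(s')$ are holomorphic functions, no two of which meet. Choose $\rho$ with $s\le\rho\le Ks$ that bounds these functions and the eigenvalues of $\mathcal M_\theta$ for $\theta\in U$.

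Choose $K_1=K_1(\kappa,\nu)$ such that $s^{-K_1}\le r/(s\rho^3)$, and take $\theta$ and $\lambda_l$ from Lemma 4. We have the identity

$$\mathcal A(s)-\lambda_l\mathcal P_\theta=(1-\lambda_l\theta)\big(\mathcal A(s_l)-\lambda_l'\mathcal P\big),\qquad s_l=\frac{s}{1-\lambda_l\theta},\quad\lambda_l'=\frac{\lambda_l(1-\theta)}{1-\lambda_l\theta}.$$

Thus $\lambda'_l$ is an eigenvalue of $\mathcal M(s_l)$. The bound on $\theta$ gives

$$|s_l-s|\le\frac{2r}{\rho^2},\qquad|\lambda_l'-\lambda_l|\le\frac12,\qquad|s_j-s_l|\le\frac{2r}{\rho^3}|\lambda_j-\lambda_l|,\qquad|\lambda_j'-\lambda_l'|\ge\frac12|\lambda_j-\lambda_l|.$$

Let $f_l$ be the eigenvalue branch with $f_l(s_l)=\lambda_l'$. Cauchy's estimate gives $|f_l'|\le2\rho/r$ on $|s'-s|\le r/2$. Hence

$$|f_l(s)-\lambda_l|\le1,\qquad|f_j(s_l)-f_l(s_l)|\ge\tfrac14|\lambda_j-\lambda_l|>0\quad(j\ne l).$$

The branches are therefore different, and $\log(2\rho/|f_j-f_l|)$ is a non-negative harmonic function on the disc. Harnack's inequality yields

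$$\log\frac{2\rho}{|f_j(s)-f_l(s)|}\le\Big(1+\frac1\rho\Big)\log\frac{8\rho}{|\lambda_j-\lambda_l|}.$$

By (12), the logarithms on the right, summed over $j<l$, total at most $Km^2W^2$. So the term with $1/\rho$ contributes at most $m^2$. It follows that the eigenvalues $f_l(s)$ of $\mathcal M(s)$ also satisfy (12), with a larger $K$.

Write $n_\pi=\deg\pi$. The claim is now clear for $n_\pi=0$. Otherwise rescale so that $\sigma=1$, and write $\max_l|\pi(f_l(s))|=\vartheta^{n_\pi}$. We may assume $\vartheta\le1$. Evaluate the Vandermonde determinant of the points $f_l(s)$ in the monic basis

$$\lambda^{\,j\bmod n_\pi}\,\pi(\lambda)^{\lfloor j/n_\pi\rfloor},\qquad0\le j<m/2 .$$

Since $\sum_jn_\pi\lfloor j/n_\pi\rfloor\ge\sum_j(j-m/8)\ge m^2/32$, we obtain

$$e^{-Km^2W}\le m!\,e^{Km^2W}\vartheta^{m^2/32}.$$

Thus $\vartheta\ge e^{-KW}$. ∎

**Theorem 1.** *For all $\kappa,\nu\ge1$, there are $c,h_0>0$ with the following property. Let $h\le h_0$ and $\beta\ge0$, and fix a $\kappa$-admissible triple and one of the three types in (2). Then there is a set $\mathcal E\subset\mathbb R$ of measure at most $h^\nu$ such that*

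$$n(\varepsilon)\ge\exp\big(c\sqrt{\log(1/k)}\big)\,\log(1/\varepsilon)$$

*whenever $k^{-1/2}\in[h^{-1/\nu},h^{-\nu}]\setminus\mathcal E$ and $\exp(-k^{-1/(40\nu)})\le\varepsilon\le1/2$.*

*Proof.* Take $\mathcal E$ and $Q$ from Lemma 5. Put $\ell=\Lambda^{1/20}=k^{-1/(40\nu)}$ and $n=n(e^{-2\ell})$. We claim that

$$n\ge\ell e^{cW}.\tag{16}$$

We may assume $n\le\ell e^W/2$, which implies $n\le m/8$.

Choose one unit left eigenvector $\mathbf w$ for each eigenvalue of the matrix (6). There is a real unit vector $\mathbf b$ with $|\mathbf w^*\mathbf b|\ge cd^{-3/2}$ for all of them. Indeed, a uniformly random unit vector violates each single condition with probability less than $1/d$ if $c$ is small. The GMRES polynomial $p$ for this $\mathbf b$ has degree at most $n$, and $p(0)=1$. It satisfies

$$|p(\lambda)|\le Kd^{3/2}e^{-2\ell}\le e^{-\ell}\qquad\text{on the spectrum of }\mathcal M(s).$$

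Let $\sigma_i=s\Lambda^{-2/5}e^{4QWi}$. These numbers satisfy (11) for $0\le i\le i_*=\lfloor W/(40Q\nu)\rfloor$. Let $n_i$ count the roots of $p$ of modulus less than $\sigma_ie^{-2QW}$, with multiplicity.

Apply Lemma 5 with $\sigma=\sigma_i$ to the monic polynomial formed from the $n_{i+1}-n_i$ roots with modulus in $[\sigma_ie^{-2QW},\sigma_ie^{2QW})$. At the resulting eigenvalue $\lambda$, we estimate the factors $|1-\lambda/\zeta|$ of $|p(\lambda)|$:

- each smaller root $\zeta$ contributes at least $e^{QW}-1\ge e^W$;
- the selected roots together contribute at least $e^{-3QW(n_{i+1}-n_i)}$;
- each larger root contributes at least $1-e^{-QW}\ge\exp(-e^{-W})$.

Therefore $-\ell\ge Wn_i-3QW(n_{i+1}-n_i)-\ell/2$, that is,

$$n_{i+1}\ge\Big(1+\frac1{3Q}\Big)n_i+\frac{\ell}{6QW}.$$

Iteration gives $n\ge(1+1/(3Q))^{i_*}\ell/(6QW)$, which proves (16).

Finally, apply (3) with $j=\lceil2\ell/\log(1/\varepsilon)\rceil\le3\ell/\log(1/\varepsilon)$. This gives $n(\varepsilon)\ge\frac13e^{cW}\log(1/\varepsilon)$. Since $2W^2=\log(1/k)$ is large, the theorem follows. ∎

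Only the spectrum of the preconditioned matrix was used. Theorem 1 therefore also holds for left preconditioning and for GMRES in any other real inner product, with the residual measured in the norm that is minimised.

### 4.2 Upper bound

**Theorem 2.** *For all $\kappa\ge1$ and $0<\delta\le1$, there is a constant $K$ with the following property. For all $h$ and $\beta\ge0$, every $\kappa$-admissible triple and each of the three types, the rounded preconditioner of section 3.2 satisfies*

$$n(\varepsilon)\le\exp\big(K\sqrt{\log(1/k)}\big)\,\log\frac{1+\alpha}{h\varepsilon}\qquad\text{for all }0<k,\varepsilon\le1/2 .$$

*Proof.* We normalise with respect to the rounded triple, which is $2\kappa$-admissible.

*Step 1: structure.* For the diagonal and triangular types,

$$M:=\mathcal M(s)=\begin{pmatrix}A'&B^\top&sC^\top\\-B&0&0\\-sC&0&D\end{pmatrix},$$

with $A'=A$ and $A'=A+B^\top B$, respectively. For the constraint type, $I-\mathcal M(s)$ maps into the invariant subspace $\{B\mathbf v=0\}$ and annihilates all vectors $(0;q;0)$. On this subspace, modulo these vectors, $\mathcal M(s)$ acts as

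$$M:=\begin{pmatrix}PAP&sPC^\top\\-sCP&D\end{pmatrix},\qquad\mathbf v\in\ker B .$$

For this type and every polynomial $p$, we thus have

$$\|(I-\mathcal M(s))^2p(\mathcal M(s))\|\le Ks^2\|p(M)\|.\tag{17}$$

In all cases $M=H+S$, where $S$ consists of the blocks containing $s$, and $\|H\|\le K_0-1$ for a constant $K_0$. The matrix $S$ is skew-symmetric. By construction, its non-zero eigenvalues have the form $\pm is\varrho^l$ with $l\in\mathbb Z$. At distance at least $K_0$ from the spectrum of $S$, we have $\|(\lambda I-M)^{-1}\|\le1$.

*Step 2: an entire function.* We show that there is a $c_0\in(0,1]$ such that, for every $t\ge K\log s$, some real entire function $\phi$ satisfies

$$\phi(0)=1,\qquad\|\phi(M)\|\le e^{-c_0t},\qquad|\phi(\lambda)|\le e^{t(1+2|\lambda|)}.\tag{18}$$

For the constraint type, $M+M^\top\succeq cI$, and we take $\phi(\lambda)=e^{-t\lambda}$.

For the other types, put $T=R+s^{-2}B^\top$. For real $\mathbf x=(\mathbf v;q;z)$, define

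$$\|\mathbf x\|_*^2=\|\mathbf x\|^2+2\eta_1\mathbf v^\top Tq,\qquad[q]^2=\|\Pi q\|^2+s^{-2}\|q\|^2 .$$

By (7), we have $q^\top BTq\ge c[q]^2$ and $\|Tq\|+s\|CTq\|\le K[q]$. For a small constant $\eta_1>0$, the norm $\|\cdot\|_*$ is uniformly equivalent to $\|\cdot\|$, and Young's inequality gives

$$\begin{aligned}\langle M\mathbf x,\mathbf x\rangle_*&=\mathbf v^\top A'\mathbf v+z^\top Dz+\eta_1\big((A'\mathbf v+B^\top q+sC^\top z)^\top Tq-\mathbf v^\top TB\mathbf v\big)\\&\ge c\big(\|\mathbf v\|^2+\|z\|^2+[q]^2\big).\end{aligned}$$

In this inner product, the smallest eigenvalue of the symmetric part of $M$ is at least $cs^{-2}$, and the second smallest is at least $c$. Let $X=e^{-tM}$. The energy estimate for $X$ and for its second exterior power shows that the two largest singular values of $X$ satisfy

$$\varsigma_1\le e^{-ct/s^2},\qquad\varsigma_1\varsigma_2\le e^{-ct}.$$

Let $X_1$ be a best rank-one approximation of $X$, and let $\tau=\operatorname{tr}X_1$. Then $X_1^2=\tau X_1$ and $|\tau|\le\varsigma_1$. Hence $\|X^2-\tau X\|_*\le4\varsigma_2\le4e^{-ct/2}$, and $1-\tau\ge cs^{-2}$ for $t\ge1$. So (18) holds for

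$$\phi(\lambda)=\frac{e^{-2t\lambda}-\tau e^{-t\lambda}}{1-\tau}.$$

*Step 3: the polynomial.* Let $\bar\sigma$ be a large constant. Choose $\sigma_0\in[\bar\sigma,\varrho\bar\sigma)$ of the form $s\varrho^l$, and put $\sigma_j=\sigma_0\varrho^j$. The spectrum of $S$ lies in the segment $[-i\sigma_0,i\sigma_0]$ together with the points $\pm i\sigma_j$, $1\le j\le J$, where $J\le K\log s$.

Let $\Gamma_0$ be the curve at distance $K_0$ from the segment. For $j\ge1$, let $\Gamma_j$ consist of the two circles of radius $K_0$ about $\pm i\sigma_j$. For large $\bar\sigma$, these curves bound disjoint regions that contain the spectrum of $M$. The resolvent of $M$ has norm at most one on them. On $\Gamma_j$, $j\ge0$, we have $|\operatorname{Re}\lambda|\le K_0$ and $|\lambda|\le\sigma_{j+1}\le2\sigma_j$.

Let $p_0$ be the Taylor polynomial of $\phi$ at $0$ of degree $m_0=\lceil20\sigma_0t\rceil$. Cauchy's estimates on $|\lambda|=4\sigma_0$ give

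$$|p_0-\phi|\le e^{9\sigma_0t}2^{-m_0}\le e^{-t}\ \text{ on }\Gamma_0,\qquad|p_0|\le2e^{9\sigma_0t}\varrho^{jm_0}\le e^{3jm_0}\ \text{ on }\Gamma_j,\ j\ge1 .$$

With $K_3=(48/\log\varrho)^{1/2}$, define

$$m_j=m_0\big\lceil e^{K_3\sqrt j}\big\rceil,\qquad p_1(\lambda)=\prod_{j=1}^J\Big(1+\frac{\lambda^2}{\sigma_j^2}\Big)^{m_j},\qquad p=p_0p_1 .$$

Then $p(0)=1$. For $l<j$ we have $\sqrt j-\sqrt l\ge(j-l)/(2\sqrt j)$. Together with $\sum_{n\ge1}ne^{-xn}\le x^{-2}$, this gives

$$3\sum_{l=0}^{j-1}(j-l)m_l\le\frac{24\,jm_j}{K_3^2}=\frac12jm_j\log\varrho .\tag{19}$$

*Step 4: estimates.* We use the identity

$$|1+\lambda^2/\sigma_l^2|^2=(1-|\lambda|^2/\sigma_l^2)^2+4(\operatorname{Re}\lambda)^2/\sigma_l^2 .$$

On $\Gamma_j$, $j\ge0$, it bounds the product of the factors of $p_1$ with index $l>j$ by

$$\exp\Big(2K_0^2\sum_{l\ge1}m_l/\sigma_l^2\Big)\le\exp(Kt/\sigma_0)\le e^{c_0t/2}.$$

Here $K$ does not depend on $\bar\sigma$, so the last inequality holds for large $\bar\sigma$.

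On $\Gamma_j$, $j\ge1$, we also have

$$|1+\lambda^2/\sigma_j^2|\le3K_0/\sigma_j\le\varrho^{-j},\qquad|1+\lambda^2/\sigma_l^2|\le5\varrho^{2(j-l)}\le e^{3(j-l)}\quad(l<j).$$

By (19) and $m_j\ge20\sigma_0t$, it follows for large $\bar\sigma$ that

$$\log|p|\le-\tfrac12jm_j\log\varrho+c_0t/2\le-t\qquad\text{on }\Gamma_j,\ j\ge1 .$$

Now fix $\bar\sigma$, and let $E_0$ be the spectral projector of $M$ belonging to $\Gamma_0$. Then

$$p(M)E_0=p_1(M)E_0\,\big(\phi(M)+(p_0-\phi)(M)E_0\big).$$

Cauchy's integral formula and (18) yield

$$\|p(M)\|\le Ke^{-c_0t/2}+KJe^{-t},\qquad\deg p\le Kt(1+J)e^{K_3\sqrt J}.$$

By Lemma 1, the spectrum of $\mathcal T^2$ lies in $[ckh^2,K(1+\beta h)]$. The similarity in (6) therefore has condition number at most $K(1+\alpha)s^2/h$. We take $t=K\log((1+\alpha)s/(h\varepsilon))$, and for the constraint type we use (17). The polynomial $p$, or $(1-\lambda)^2p$, then reduces every residual by the factor $\varepsilon$. Its degree obeys the stated bound, because powers of $\log s$ are absorbed by the exponential. ∎

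In the range of Theorem 1, we have $\log(1/h)\le\nu\log s$. For bounded $\alpha$, the bounds of Theorems 1 and 2 thus differ only in the constant in the exponent.

## 5 Examples

Both examples are of constraint type. We normalise with respect to the exact triple $(A,S_B,D)$, so that $A=I$ and $D=I$.

### 5.1 Exact subdomain solves

**Proposition 1.** *Assume (8), and take $\hat{\mathcal P}_{\rm con}$ with $\hat A=A$ and $\hat D=D$. Then $n(1/2)\ge k^{-1/(34\nu)}$.*

*Proof.* Here $\mathcal P=\overline{\mathcal A}$. By Lemma 2, there are eigenvalues $1\pm ia$ and $1\pm ib$, where $a$ and $b$ are within a factor of two of $s\Lambda^{-2/5}$ and $s\Lambda^{-3/10}$. Every point of the segments $1\pm i[a,b]$ is within $Kb\Lambda^{-1/8}$ of an eigenvalue on the same segment.

Let $p(0)=1$ and $\deg p\le c\Lambda^{1/16}$ with $c$ small. By Markov's inequality, the maximum of $|p|$ on the segments is at most twice its maximum on the spectrum. At $0$, the Green function of the complement of the segments, with pole at infinity, equals

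$$\frac12\operatorname{arcosh}\frac{b^2+a^2+2}{b^2-a^2}\le K\Lambda^{-1/10}.$$

The Bernstein–Walsh inequality shows that $|p|\ge c$ at some eigenvalue. With $\mathbf b$ as in the proof of Theorem 1, we get $n(s^{-K})\ge c\Lambda^{1/16}$. By (3), $n(1/2)\ge c\Lambda^{1/16}/\log s\ge\Lambda^{1/17}$. ∎

By Theorem 2, changing the Darcy block of this preconditioner by at most one per cent turns the power law into subpolynomial growth. Exact subdomain solves are therefore not the best members of the class.

### 5.2 Solvers tuned to one permeability

**Proposition 2.** *For all $h$, $\beta\ge0$ and $k\le1/2$, there is a $4$-admissible triple, depending on $k$, for which GMRES with $\hat{\mathcal P}_{\rm con}$ terminates after at most $K\log(1/k)$ steps.*

*Proof.* Take a singular value decomposition $CP=\sum_j\gamma_jz_j\mathbf v_j^\top$. Choose $\eta_j\in[0,2^{-1/2})$ such that $(1-\eta_j^2)(1+s^2\gamma_j^2)$ is the largest power of two not exceeding $1+s^2\gamma_j^2$. Put

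$$\hat A^{-1}=I+\sum_j\eta_j\mathbf v_j\mathbf v_j^\top,\qquad\hat D^{-1}=I-\sum_j\eta_jz_jz_j^\top .$$

Reduce the preconditioned matrix to $\ker B$ and the Darcy unknowns, as in Step 1 of the proof of Theorem 2. The result is a direct sum of an identity matrix and the blocks

$$\begin{pmatrix}1+\eta_j&(1+\eta_j)s\gamma_j\\-(1-\eta_j)s\gamma_j&1-\eta_j\end{pmatrix}.$$

Each block has trace $2$, and its determinant is a power of two in $[1,1+Ks^2]$. Only $O(\log s)$ different characteristic polynomials occur. Their product, multiplied by $(1-\lambda)^3$, annihilates the preconditioned matrix and does not vanish at $0$. ∎

The exceptional set in Theorem 1 is thus necessary. Theorem 1 also shows that such tuning is fragile: in the range (8), its advantage is confined to values of $k^{-1/2}$ of total measure at most $h^\nu$.

## 6 Conclusions

We determined how far the block diagonal, block triangular and constraint preconditioners of [17] can be improved through their subdomain solvers. For spectrally equivalent solvers that are not tuned to the permeability, the optimal worst-case number of GMRES steps per digit is $\exp(\Theta(\sqrt{\log(1/k)}))$. This holds for a bounded slip coefficient and small $h$ polynomially related to $k$, outside a small set of permeabilities at each value of the friction coefficient. No such solvers give a bounded or even polylogarithmic iteration count. Robustness requires leaving the class, for example by the interface term of [3].

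The results are asymptotic and assume exact arithmetic. We have not optimised the constants, and we do not claim that rounding saves time at the permeabilities tested in [17]. The sharp constant in the exponent remains open. So does the full Beavers–Joseph condition, for which the normalised matrix is no longer affine in $k^{-1/2}$.

## References

1. Beik, F.P.A., Benzi, M.: Preconditioning techniques for the coupled Stokes–Darcy problem: spectral and field-of-values analysis. Numer. Math. 150, 257–298 (2022)
2. Boon, W.M., Hu, X., Wang, X.: Parameter-robust preconditioners for the Stokes–Darcy coupled problem without fractional operators. arXiv:2501.06369 (2025)
3. Boon, W.M., Koch, T., Kuchta, M., Mardal, K.-A.: Robust monolithic solvers for the Stokes–Darcy problem with the Darcy equation in primal form. SIAM J. Sci. Comput. 44, B1148–B1174 (2022)
4. Cai, M., Mu, M., Xu, J.: Preconditioning techniques for a mixed Stokes/Darcy model in porous media applications. J. Comput. Appl. Math. 233, 346–355 (2009)
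5. Chao, Z., Li, T.: An efficient coupled block preconditioner for the Marker-and-Cell discretization of the Stokes–Darcy equations. arXiv:2610.34692 (2026)
6. Chidyagwai, P., Ladenheim, S., Szyld, D.B.: Constraint preconditioning for the coupled Stokes–Darcy system. SIAM J. Sci. Comput. 38, A668–A690 (2016)
7. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
8. Driscoll, T.A., Toh, K.-C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. 40, 547–578 (1998)
9. Gallouët, T., Herbin, R., Latché, J.-C.: $W^{1,q}$ stability of the Fortin operator for the MAC scheme. Calcolo 49, 63–71 (2012)
10. Greif, C.: A BFBt preconditioner for double saddle-point systems. arXiv:2601.18520 (2026)
11. Greif, C., He, Y.: Block preconditioners for the Marker-and-Cell discretization of the Stokes–Darcy equations. SIAM J. Matrix Anal. Appl. 44, 1540–1565 (2023)
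12. Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H.: Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137 (2021)
13. Mañé, R., Sad, P., Sullivan, D.: On the dynamics of rational maps. Ann. Sci. Éc. Norm. Supér. 16, 193–217 (1983)
14. Saffman, P.G.: On the boundary condition at the surface of a porous medium. Stud. Appl. Math. 50, 93–101 (1971)
15. Shin, D., Strikwerda, J.C.: Inf-sup conditions for finite-difference approximations of the Stokes equations. J. Austral. Math. Soc. Ser. B 39, 121–134 (1997)
16. Słodkowski, Z.: On subharmonicity of the capacity of the spectrum. Proc. Amer. Math. Soc. 81, 243–249 (1981)
17. Strohbeck, P., Rybak, I.: Efficient preconditioners for coupled Stokes–Darcy problems with MAC scheme: spectral analysis and numerical study. arXiv:2404.18639 (2024)
18. Villani, C.: Hypocoercivity. Mem. Amer. Math. Soc. 202, no. 950 (2009)
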